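\documentclass[a4paper,11pt,DIV=11,abstract=on]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\setkomafont{sectioning}{\rmfamily\bfseries}
\setkomafont{title}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Sharp Query Bounds\\ for Generalized Myriad Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper has two parts. First, we give a deterministic method for the
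generalized myriad filter, that is, for the joint maximum likelihood estimate of
the location and the scale of a Cauchy distribution. It sees the data only
through queries for the exact derivatives of orders $1,\dots,p$ of the
log-likelihood. If the samples lie in $[-1,1]$, every point carries less than
half of the weight, and the estimated scale is at least $1/D$, then it reaches
relative accuracy $\varepsilon$ with
\[
 \kappa+\log_{p+1}\log(1/\varepsilon)+O(\kappa/\log\kappa)
\]
queries, where $\kappa^\kappa=D$. The bound is independent of the sample size,
the weights and the conditioning of the likelihood.

Second, we prove that for fixed $p$, large $D$ and small $\varepsilon$ every
deterministic method needs this many queries, up to the $O$-term. This holds
even for equal weights, once the sample size exceeds a constant multiple of the
bound. The term $\kappa$ remains necessary if values of the likelihood are
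supplied as well. Computations between queries are not counted.
\end{abstract}

\section{Introduction}

Myriad filters remove impulsive noise by fitting a Cauchy distribution to a set
of samples. The generalized myriad filter (GMF) of Laus, Pierre and
Steidl~\cite{LPS18} computes the maximum likelihood (ML) estimate
$(\hat a,\hat\gamma)$ of both location and scale. They gave two iterations for
it, the GMF and the fast GMF, and proved that both converge. Each step evaluates
two sums over the data, which together amount to the gradient of the
log-likelihood. In their experiments the second iteration needs two to three
times fewer steps than the first, although it uses the same sums. This raises
the question of how few evaluations the best possible method needs.

Several upper bounds are known. With the complex parameter $a+\ii\gamma$ of
McCullagh~\cite{McC96}, the estimate is the conformal barycenter of Douady and
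Earle~\cite{DE86}, for which an iteration was studied in~\cite{AY97}. For equal
weights, Okamura and Otobe~\cite{OO21} wrote it as the fixed point of a
holomorphic map and proved linear convergence, at a rate depending on the data.
Cantarella and Schumacher~\cite{CS20} showed that a Riemannian Newton method
needs about $\log_2\log(1/\varepsilon)$ evaluations of gradient and Hessian,
provided that the initial gradient is small compared with the square of the
least eigenvalue of the Hessian. Their regularized version converges without
this assumption, but comes with no bound on the number of steps.

Lower bounds are known for much larger classes. The negative log-likelihood is
an average of Busemann functions and hence geodesically convex on the hyperbolic
plane. Locating the minimizer of a smooth, strongly geodesically convex function
in a ball of radius $R$ takes $\Omega(R/\log R)$ queries. This was shown by
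Hamilton and Moitra~\cite{HM21} for noisy first-order queries, by Criscitiello
and Boumal~\cite{CB22} for exact ones, and by Han~\cite{Han26} for queries of
higher order. For Lipschitz functions in high dimension, tight bounds were
obtained in~\cite{Cri26,Wu26}. On the other hand, the obstruction disappears for
horospherically convex functions~\cite{CK25}, which include Busemann functions
but not their averages. None of this settles the question for the GMF. The exact
smooth lower bounds hide the minimizer by local modifications of the objective,
whereas a Cauchy likelihood is real analytic and can only be changed by moving
mass on the real line.

In this paper, we determine the number of queries for deterministic methods,
including the constant factors. For samples in $[-1,1]$ with
$\hat\gamma\ge 1/D$ and sufficiently small weights, it is the sum of two terms
and a smaller error, see Theorem~\ref{thm:main}. The first term is the solution
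$\kappa\sim\log D/\log\log D$ of $\kappa^\kappa=D$. Thus, at a fixed small
accuracy, $k$ queries cope with a dynamic range $D=k^k\e^{O(k)}$ and no more,
whatever fixed number of derivatives is available. The second term is
$\log_{p+1}\log(1/\varepsilon)$ for derivatives up to order $p$. For fixed $D$
it is exact up to an additive constant. No condition number occurs, although the
Hessian can be arbitrarily close to singular. In particular, the two sums
of~\cite{LPS18} suffice to match Newton's count $\log_2\log(1/\varepsilon)$,
without Hessians and without a good starting point.

The order $p+1$ is the counterpart of the classical barrier for scalar root
finding with memory~\cite{Tra64,BWW73}. The difficulty here is to attain it
uniformly in the data and to force it within the family of likelihoods. Our
lower bound uses a resisting oracle in the sense of~\cite{NY83}. It moves the
samples along differential equations which have all earlier answers as conserved
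quantities.

\textbf{Outline of the paper}: Section~\ref{sec:model} fixes the model and
states the main result. In Section~\ref{sec:prop} we derive properties of the
likelihood which hold regardless of its conditioning. They lead to the
algorithms in Section~\ref{sec:alg}. The lower bound is the subject of
Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists what remains open.
Proofs are collected in Appendices~\ref{app:prop}--\ref{app:main}.

\section{Cauchy Likelihood and Query Model}\label{sec:model}

A \emph{sample} consists of points $x_1,\dots,x_n\in\R$, not necessarily
distinct, and weights $w_i>0$ with $\sum_iw_i=1$. It is \emph{admissible} if
every atom of $\sum_iw_i\delta_{x_i}$ has mass less than $\frac12$. For
$z=a+\ii\gamma$ in the upper half-plane $\HH$, the negative log-likelihood is,
up to a constant,
\[
 L(z)=\sum_{i=1}^nw_i\log\bigl((x_i-a)^2+\gamma^2\bigr)-\log\gamma
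 =2\Re\Lambda(z)-\log\gamma,\qquad
 \Lambda(z)\coloneqq\sum_{i=1}^nw_i\log(z-x_i).
\]
For an admissible sample, $L$ has exactly one critical point
$\hat z=\hat a+\ii\hat\gamma$, and this is its minimizer,
see~\cite{Cop75} and~\cite[Theorem~3.1]{LPS18}. We call it the \emph{estimate}.
The sums used in~\cite{LPS18} are
\[
 S_0=\sum_{i=1}^nw_i\frac{\gamma^2}{|x_i-z|^2},\qquad
 S_1=\sum_{i=1}^nw_i\frac{\gamma(x_i-a)}{|x_i-z|^2},\qquad
 S_1+\ii S_0=-\gamma\Lambda'(z).
\]
The estimate is characterized by $S_0=\frac12$ and $S_1=0$, that is, by
\begin{equation}\label{eq:ML}
 \Lambda'(z)=\frac1{z-\bar z}.
\end{equation}

A \emph{query of order $p\ge1$} at $z\in\HH$ returns the partial derivatives of
$L$ of orders $1,\dots,p$, or equivalently $\Lambda'(z),\dots,\Lambda^{(p)}(z)$.
An \emph{extended} query returns $L(z)$ in addition. A \emph{method} chooses
each query point, and finally its output $z_{\rm out}$, as an arbitrary function
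of the earlier answers. Let $N_p(w,D,\varepsilon)$ be the least number of
queries of order $p$ with which a method that knows $w,D,\varepsilon$ achieves
\[
 |z_{\rm out}-\hat z|\le\varepsilon\hat\gamma
 \qquad\text{for all admissible }x\in[-1,1]^n\text{ with }\hat\gamma\ge1/D .
\]
Let $N_p^+\le N_p$ be the same number for extended queries. The model covers
both GMF iterations and Newton's method, with arbitrary line searches and
extrapolation. It does not cover direct access to the data, such as
initialization by the median.

For $D\ge4$ and $0<\varepsilon\le1/\e$ we define $\kappa\ge2$ and
$\lambda_p\ge0$ by
\[
 \kappa^\kappa=D,\qquad \lambda_p\coloneqq\log_{p+1}\log(1/\varepsilon).
\]

\begin{theorem}\label{thm:main}
Let $p\ge1$.
\begin{enumerate}[\normalfont(i)]
\item There is an absolute constant $C$ such that for all $w$, all $D\ge4$ and
all $0<\varepsilon\le1/\e$,
\[
 N_p(w,D,\varepsilon)\le\kappa+\lambda_p+C\frac{\kappa}{\log\kappa}.
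\]
The bound is achieved by a method which knows neither $n$ nor $w$.
\item There is $C_p$ such that, if $D\ge C_p$, $\varepsilon\le1/C_p$ and
$\max_iw_i\le1/(C_p(\kappa+\lambda_p))$, then
\[
 N_p(w,D,\varepsilon)\ge\kappa+\lambda_p-C_p\frac{\kappa}{\log\kappa},\qquad
 N_p^+(w,D,\varepsilon)\ge\kappa+\lambda_{p+1}-C_p\frac{\kappa}{\log\kappa}.
\]
\end{enumerate}
\end{theorem}

The condition on the weights has the right order, as the case of equal weights
shows.

\begin{corollary}\label{cor:n}
Let $n\ge3$, $w_i=\frac1n$, $D\ge C_p$ and $\varepsilon\le1/C_p$. Then $1+N_p$
and $1+N_p^+$ are both of order $\min\{n,\kappa+\lambda_p\}$, with constants
depending only on $p$.
\end{corollary}

\begin{remark}[Comparison with the GMF Iterations]\normalfont
Put weight $\frac14$ on each of $\pm1$, $\pm D^{-2}$, so that $\hat z=\ii/D$.
Started at $\ii/2$, the GMF and the fast GMF keep $a=0$ and multiply $\gamma$ by
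$\sqrt\rho$ and $\rho$, respectively, where $\rho=(1-S_0)/S_0$. For
$1/D\le\gamma\le\frac12$ we have $\frac12\le S_0\le\frac12(1+\gamma^2)$, hence
$1-2\gamma^2\le\rho\le1$. So $\gamma^{-2}$ grows by at most $12$ per step, and
both iterations need at least $(D^2-16)/48$ steps to reach
$\gamma\le2\hat\gamma$.
\end{remark}

\section{Properties of the Likelihood Function}\label{sec:prop}

All samples in this section are admissible, and the proofs are given in
Appendix~\ref{app:prop}. Let $\DD$ be the open unit disc and
$b_u(\zeta)\coloneqq(\zeta-u)/(1-\bar u\zeta)$ for $u\in\DD$. Given a
\emph{center} $z_0\in\HH$, we set
\[
 \varphi(z)\coloneqq\frac{z-z_0}{z-\bar z_0},\qquad
 \xi_i\coloneqq\varphi(x_i),\qquad\tau\coloneqq\varphi(\hat z),\qquad
 f(\zeta)\coloneqq\frac{\sum_iw_i/(\xi_i-\zeta)}{\sum_iw_i\xi_i/(\xi_i-\zeta)} .
\]
One step of the fast GMF is the map $z\mapsto\overline{z-1/\Lambda'(z)}$. In the
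coordinate $\varphi$ it becomes $\bar f$. The first two lemmas are essentially
known, see~\cite{OO21} and~\cite{DE86}.

\begin{lemma}\label{lem:disc}
We have $f(\varphi(z))=1/\varphi\bigl(z-1/\Lambda'(z)\bigr)$, so that a query of
order $p$ at $z$ determines $f,\dots,f^{(p-1)}$ at $\varphi(z)$. The rational
function $f$ maps $\DD$ into itself and is not an automorphism. The point $\tau$
is the only solution in $\DD$ of $f(\tau)=\bar\tau$, or equivalently of
$\sum_iw_ib_\tau(\xi_i)=0$.
\end{lemma}

\begin{lemma}\label{lem:cont}
If admissible samples converge weakly, as measures, to an admissible sample,
then their estimates converge to its estimate.
\end{lemma}

If the sample is close to two atoms of mass $\frac12$, then $L$ is almost
constant along a hyperbolic geodesic, and a small gradient says little about the
distance to $\hat z$. The next two results are unaffected by this. The first
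uses the factorization of Berkson and Porta~\cite{BP78}, applied to two steps of
the fast GMF.

\begin{lemma}[Probe]\label{lem:probe}
For every $\sigma\in(0,1)$ there is a method with a number of first-order
queries depending only on $\sigma$ which does the following for all admissible
samples. Given $a\in\R$ and $\gamma>0$, it either reports correctly that
$|\hat z-a|>\gamma$, or it returns a point $\tilde z$ with $\Im\tilde z\ge0$ and
$|\tilde z-\hat z|\le\sigma\gamma$.
\end{lemma}

\begin{theorem}\label{thm:compare}
There is an absolute constant $C_*\ge1$ with the following property. Let
$(f,\tau)$ and $(\tilde f,\tilde\tau)$ belong to two admissible samples and the
same center, with $|\tau|,|\tilde\tau|\le\frac18$. Suppose that $f-\tilde f$
vanishes at $0$ and $\frac12$, and to order at least $p$ at distinct points
$\zeta_1,\dots,\zeta_j$ of modulus at most $\frac18$. Then
\[
 |\tau-\tilde\tau|\le C_*\prod_{l=1}^j\bigl(3|\tau-\zeta_l|\bigr)^p .
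\]
\end{theorem}

Finally, we consider the location update $a^+=a+\gamma S_1/S_0$ of the classical
myriad filter~\cite{KA00}, which is also that of the GMF. Its error is
controlled by
\[
 \delta(\gamma)\coloneqq\sum_{i=1}^nw_i\frac{\gamma|x_i-\hat a|}{(x_i-\hat a)^2+\gamma^2}.
\]
This quantity measures the mass at distance about $\gamma$ from $\hat a$.

\begin{lemma}\label{lem:step}
\begin{enumerate}[\normalfont(i)]
\item If $\gamma\ge\hat\gamma$ and $\alpha=|a-\hat a|/\gamma$, then
$|a^+-\hat a|\le2(1+\alpha)^4\delta(\gamma)\gamma$.
\item If $0<\gamma_{r+1}\le\gamma_r/2$ for all $r$, then
$\sum_r\delta(\gamma_r)\le4$.
\end{enumerate}
\end{lemma}

Along $k$ separated scales, $\delta$ is therefore $O(1/k)$ on average, and a
typical step gains a factor of order $k$. This is where $k^k$ comes from.

\section{Algorithms for Computing the Estimate}\label{sec:alg}

We first find $\hat z$ up to a constant relative error and then refine it. All
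probes use $\sigma\coloneqq1/(200C_*)$. The two theorems of this section are
proved in Appendix~\ref{app:alg}.

\subsection{Localization}

A pair $(a,\gamma)$ is \emph{safe} if $|\hat z-a|\le\gamma$. For samples in
$[-1,1]$, the equations $S_1=0$ and $S_0=\frac12$ give $|\hat a|\le1$ and
$\hat\gamma\le2$, so that $(0,3)$ is safe.

A \emph{slow step} probes a safe pair and obtains a point $\tilde z$. If
$\Im\tilde z<\gamma/4$, it passes to $(\Re\tilde z,\gamma/2)$, which is again
safe. Otherwise it ends the localization with output $z_0\coloneqq\tilde z$.
Since the probe is valid for all admissible samples, we then have
\begin{equation}\label{eq:cert}
 |\tau|\le4\sigma\ \text{ for the center $z_0$ and every admissible sample consistent with the answers.}
\end{equation}
Slow steps alone need $O(\log D)$ queries, and we use only these if $\kappa$ is
below a suitable absolute constant. For larger $\kappa$,
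Algorithm~\ref{alg:loc} tries rounds of myriad steps with a rapidly decreasing
scale, in the spirit of graduated non-convexity~\cite{BZ87}. It falls back on
slow steps when a round cannot be confirmed.

\begin{algorithm}[ht]
\caption{Localization}\label{alg:loc}
\begin{algorithmic}
\State \textbf{Initialization:} $(a,\gamma)=(0,3)$, $B=\lceil\log\kappa\rceil$,
$B'=\lceil B\log_2\kappa\rceil+1$
\Loop
 \State $(a_0,\gamma_0)\coloneqq(a,\gamma)$
 \For{$r=0,\dots,B-1$}
  \State query $S_0,S_1$ at $(a_r,\gamma_r)$
  \State $a_{r+1}\coloneqq a_r+\gamma_rS_1/S_0,\qquad
   \gamma_{r+1}\coloneqq\kappa^{-1}(1+|S_1/S_0|)^4\gamma_r$
 \EndFor
 \State probe $(a_B,\gamma')$, where $\gamma'\coloneqq\kappa^{1/5}\gamma_B$
 \If{$\gamma'\le\frac12\min_{r<B}\gamma_r$ and the probe returns $\tilde z$ with
  $|\tilde z-a_B|\le\frac34\gamma'$}
  \State $(a,\gamma)\coloneqq(a_B,\gamma')$ \Comment{the round is accepted}
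 \Else
  \State apply $B'$ slow steps to $(a,\gamma)$, and stop if one of them outputs $z_0$
 \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:loc}
For every admissible sample in $[-1,1]$ with $\hat\gamma\ge1/D$, the
localization stops after at most $\kappa+O(\kappa/\log\kappa)$ first-order
queries, where the implied constant is absolute. Its output
satisfies~\eqref{eq:cert}.
\end{theorem}

\subsection{Refinement}

The refinement is an interpolatory iteration with memory, compare~\cite{Tra64}.
Its interpolants are themselves Cauchy likelihoods. One always exists, since the
true sample is a candidate, and any rule for choosing it will do.

\begin{algorithm}[ht]
\caption{Refinement}\label{alg:ref}
\begin{algorithmic}
\State \textbf{Input:} center $z_0$ with~\eqref{eq:cert}, $J=\lceil\lambda_p\rceil+1$
\State \textbf{Initialization:} query $\varphi^{-1}(0)$ and $\varphi^{-1}(\frac12)$
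\For{$j=1,\dots,J+1$}
 \State let $z_j$ be the estimate of some admissible sample consistent with all answers
 \State \textbf{if} $j=J+1$ or $z_j\in\{z_1,\dots,z_{j-1}\}$ \textbf{then} return $z_j$
 \State make a query of order $p$ at $z_j$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ref}
Algorithm~\ref{alg:ref} makes at most $\lambda_p+4$ queries, and its output
satisfies $|z_{\rm out}-\hat z|\le\varepsilon\hat\gamma$.
\end{theorem}

\section{Lower Bound on the Number of Queries}\label{sec:lower}

We now fix the weights and move the points. Throughout,
$m\coloneqq2(p+1)$. The proofs are given in Appendix~\ref{app:lower}.

\subsection{Motions that Preserve the Answers}

A \emph{block} is a set of sample points which share one position and move
together. Its weight is the sum of their weights. Let $z_1,\dots,z_j\in\HH$,
with repetitions allowed. Suppose that $mj$ blocks, called \emph{anchors}, have
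distinct positions $u_\alpha$ and weights $\omega_\alpha$. We define
\begin{equation}\label{eq:kernel}
 Q(z)\coloneqq\prod_{l=1}^j\bigl((z-z_l)(z-\bar z_l)\bigr)^{p+1},\qquad
 K_\alpha(\zeta)\coloneqq\frac{Q(u_\alpha)}{Q(\zeta)}
 \prod_{\beta\ne\alpha}\frac{\zeta-u_\beta}{u_\alpha-u_\beta}.
\end{equation}
A dot denotes the derivative in time. The \emph{jet} of a function at a point
consists of its derivatives of orders $0,\dots,p$.

\begin{lemma}\label{lem:move}
In the following motions, all blocks not mentioned are at rest.
\begin{enumerate}[\normalfont(i)]
\item Let a further block of weight $\omega$ move along $y(t)\in\R$, and let
$\dot u_\alpha=-\frac{\omega}{\omega_\alpha}K_\alpha(y)\dot y$. Then the jet of
$\dot\Lambda$ vanishes at every $z_l$.
\item Let $P$ be a polynomial, let $\Gamma\subset\HH$ be a circle avoiding the
$z_l$, and let
\[
 \dot u_\alpha=\frac{2\Re d_\alpha}{\omega_\alpha},\qquad
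 d_\alpha\coloneqq\frac1{2\pi\ii}\oint_\Gamma P(\zeta)K_\alpha(\zeta)\,\mathrm d\zeta .
\]
Then $\dot\Lambda$ has the same jet as $P$ at every $z_l$ inside $\Gamma$, and
its jet vanishes at every $z_l$ outside $\Gamma$.
\end{enumerate}
\end{lemma}

\subsection{The Resisting Oracle}

During the first $k$ queries, most of the mass evades the method by motion~(i).
At each query it leaves behind $m$ anchors, with a weight of at least a constant
times $1/k$, which compensate all later motions. Their displacement must not
grow with the number of answers to be preserved. The following arrangement
ensures this.

Let $0<\eta\le1/(20m^2)$, $s_l\coloneqq\eta^{l-1}/8$ and $c_0\coloneqq0$. Given
$z_l$, choose
\begin{equation}\label{eq:centers}
 c_l\in\{c_{l-1}-4s_l,\ c_{l-1}+4s_l\}\qquad\text{with}\qquad|c_l-z_l|\ge4s_l .
\end{equation}
The discs $U_l\coloneqq\{\zeta\in\CC:|\zeta-c_l|\le7s_{l+1}\}$ are nested. There
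are $m$ anchors of \emph{level} $l$, with nominal positions $c_l+\nu s_l/m$,
$\nu=1,\dots,m$. Such an anchor is \emph{in place} if it is within $s_l/(4m)$ of
its nominal position.

\begin{lemma}\label{lem:kernel}
Suppose that the anchors of levels $1,\dots,j$ are in place. Then they are
distinct, and the functions~\eqref{eq:kernel} satisfy
$|K_\alpha(\zeta)|\le A\coloneqq2(8m)^m$ for all $\zeta\in U_j$.
\end{lemma}

Afterwards the remaining mass is spread out, mainly over three equally spaced
points. Motion~(ii) then keeps the estimate away from the later queries. Set
$p_*\coloneqq p$ for ordinary and $p_*\coloneqq p+1$ for extended queries.

\begin{theorem}\label{thm:lower}
There is a constant $C=C(p)\ge2$ with the following property. Let $k,J\ge1$ be
integers and $\max_iw_i\le1/(C(k+J))$. Then for every method with fewer than
$k+J$ ordinary or extended queries of order $p$ there is an admissible
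$x\in[-1,1]^n$ such that
\[
 \hat\gamma\ge(Ck)^{-k}\qquad\text{and}\qquad
 |z_{\rm out}-\hat z|>\exp\bigl(-C(p_*+1)^J\bigr)\,\hat\gamma .
\]
\end{theorem}

\section{Conclusions}\label{sec:concl}

For large samples with small weights, the best deterministic use of the two sums
of the GMF takes $\kappa+\log_2\log(1/\varepsilon)+O(\kappa/\log\kappa)$
evaluations in the worst case. A fixed number of higher derivatives changes only
the base of the logarithm. Our algorithms serve to show that the lower bound is
sharp. Their constants are large, the size of a probe comes from a compactness
argument, and the independence of the conditioning relies on exact answers.

Two questions remain. We have not treated randomized methods. For extended
queries, Theorem~\ref{thm:main} determines the term $\kappa$, but only places the
base of the logarithm between $p+1$ and $p+2$.

\appendix
\section{Appendix}\label{app:prop}

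Here we prove the statements of Section~\ref{sec:prop}. We use a standard
consequence of the Schwarz lemma. If $P\not\equiv0$ is holomorphic on $\DD$ and
$\Re P\ge0$, then $P$ has no zeros and $(1-|\zeta|^2)|P'|\le2\Re P\le2|P|$.
Hence
\begin{equation}\label{eq:harnack}
 \frac{1-|\zeta|}{1+|\zeta|}\le\frac{|P(\zeta)|}{|P(0)|}\le\frac{1+|\zeta|}{1-|\zeta|}.
\end{equation}
If $\Re P$ vanishes somewhere in $\DD$, then $P$ is constant. We also note that
\begin{equation}\label{eq:inverse}
 |\varphi^{-1}(\zeta)-\hat z|=\frac{2\Im z_0\,|\zeta-\tau|}{|1-\zeta|\,|1-\tau|},\qquad
 \hat\gamma=\Im z_0\,\frac{1-|\tau|^2}{|1-\tau|^2}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:disc}}]
Since $\Im\Lambda'<0$ on $\HH$, the point $z^*=z-1/\Lambda'(z)$ is well defined.
It solves $\sum_iw_i(z^*-x_i)/(z-x_i)=0$. Applying a M\"obius map to $z^*$, $z$
and $x_i$ multiplies all these quotients by a common factor. Hence
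$\varphi(z^*)=1/f(\varphi(z))$, as an identity of rational functions. Because
$\varphi(\bar z)=1/\overline{\varphi(z)}$, equation~\eqref{eq:ML} becomes
$f(\tau)=\bar\tau$. Clearing the denominator of $f$ and conjugating turns this
into $\sum_iw_ib_\tau(\xi_i)=0$.

The denominator $g(\zeta)=\sum_iw_i/(1-\bar\xi_i\zeta)$ of $f$ satisfies
$\Re g>\frac12$ on $\DD$. Thus $\zeta f=1-1/g$ has modulus less than one, and
$|f|\le1$ by the Schwarz lemma. We have $f(\xi_i)=\bar\xi_i$ for at least three
distinct points $\xi_i$. So $f$ is not constant, and it is not an automorphism
since it reverses their cyclic order.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:cont}}]
Fix a center. Let $\mu_j\to\mu$ be the corresponding measures on the unit
circle, and let a subsequence of the points $\tau_j$ converge to
$\omega\in\overline\DD$. Suppose that $|\omega|=1$. A small closed arc around
$\omega$ has $\mu_j$-mass at most $c<\frac12$ for large $j$. Outside this arc,
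$b_{\tau_j}\to-\omega$ uniformly. This contradicts
$\int b_{\tau_j}\,\mathrm d\mu_j=0$. Hence $\omega\in\DD$ and
$\int b_\omega\,\mathrm d\mu=0$, which identifies $\omega$ by
Lemma~\ref{lem:disc}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:probe}}]
1. Take the center $a+\ii\gamma$ and put
$\psi(\zeta)\coloneqq\overline{f(\overline{f(\zeta)})}$. This is a rational
self-map of $\DD$ with $\psi(\tau)=\tau$. It is not the identity, because $f$
strictly decreases hyperbolic distances. Each value of
$u(\zeta)\coloneqq\zeta-\psi(\zeta)$ costs two queries. For
$\omega\in\overline\DD$ let
$q_\omega(\zeta)\coloneqq(\zeta-\omega)(1-\bar\omega\zeta)$. On the unit circle,
$q_\omega(\zeta)=\zeta|1-\bar\omega\zeta|^2$. The function $P\coloneqq u/q_\tau$
is holomorphic near $\overline\DD$, and on the circle
\[
 \Re P(\zeta)=\frac{1-\Re(\psi(\zeta)/\zeta)}{|1-\bar\tau\zeta|^2}\ge0 .
\]
So $\Re P\ge0$ on $\DD$. Fix a dense sequence $(\zeta_l)$ in $\DD$. The set
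\[
 E_j\coloneqq\bigl\{\omega\in\overline\DD:
 \Re\bigl(u(\zeta_l)\overline{q_\omega(\zeta_l)}\bigr)\ge0\text{ for }l=1,\dots,j\bigr\}
\]
contains $\tau$ and is known after $2j$ queries.

2. We claim that there is $j=j(\sigma)$ such that $|\omega-\tau|\le\sigma/4$ for
all samples and all $\omega\in E_j$. Otherwise there are counterexamples
$(\tau_j,\omega_j,P_j)$ for every $j$. By~\eqref{eq:harnack} and Montel's
theorem, a subsequence of $(\tau_j,\omega_j,P_j/|P_j(0)|)$ converges to a triple
$(\tau,\omega,P)$ with distinct $\tau,\omega\in\overline\DD$, $\Re P\ge0$ and
$|P(0)|=1$. By density, $\tilde P\coloneqq Pq_\tau/q_\omega$ has nonnegative
real part on $\DD\setminus\{\omega\}$. It therefore has no pole, and then no
zero. Hence $q_\tau/q_\omega=\tilde P/P$ has neither zeros nor poles in $\DD$,
which forces $|\tau|=|\omega|=1$. Now
\[
 \frac{q_\tau(\zeta)}{q_\omega(\zeta)}
 =\frac{\bar\tau}{\bar\omega}\Bigl(\frac{\zeta-\tau}{\zeta-\omega}\Bigr)^2=M(\zeta)^2
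\]
for a M\"obius map $M$. Since $M^2\ge0$ on the circle, $M$ maps $\DD$ onto the
upper or the lower half-plane. So $M^2=-1$ at some point of $\DD$. There
$\tilde P=-P$, and both real parts vanish. Thus $P$ and $\tilde P$ are constant,
and so is $M^2$. This contradiction proves the claim.

3. The condition $|\hat z-a|\le\gamma$ is equivalent to $\Re\tau\le0$. If $E_j$
contains no point with $\Re\omega\le0$, we report $|\hat z-a|>\gamma$. Otherwise
we return $\tilde z=\varphi^{-1}(\omega)$ for such a point. Then
$|1-\omega|\ge1$ and $|1-\tau|\ge\frac12$, so~\eqref{eq:inverse} gives
$|\tilde z-\hat z|\le\sigma\gamma$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:compare}}]
In this proof $C$ denotes absolute constants. For $|u|\le\frac18$, the maps
$b_u$ and $b_u^{-1}$ are $\frac97$-Lipschitz on $\overline\DD$. Let
$v\coloneqq\overline{\tilde\tau}=\tilde f(\tilde\tau)$. By the Schwarz lemma and
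Lemma~\ref{lem:disc},
\[
 b_v\circ\tilde f=h\,b_{\tilde\tau}\qquad\text{with }|h|<1\text{ on }\DD .
\]
Write $h(\tau)=\chi(1-\varrho)$ with $|\chi|=1$ and $0<\varrho\le1$. The number
$\varrho$ may be arbitrarily small. We show that it occurs in both an upper and
a lower bound for $|f(\tau)-\tilde f(\tau)|$.

1. Applying~\eqref{eq:harnack} to $1-\bar\chi h$ gives $|h-\chi|\le9\varrho$ for
$|\zeta|\le\frac12$. Hence $|\tilde f-M|\le C\varrho$ on this disc, where $M$ is
the automorphism $b_v^{-1}\circ(\chi b_{\tilde\tau})$. Since $f=\tilde f$ at $0$
and $\frac12$, the map $F\coloneqq M^{-1}\circ f$ satisfies
$|F(\zeta)-\zeta|\le C\varrho$ at these two points. The function
\[
 P(\zeta)\coloneqq\frac{\zeta-F(\zeta)+F(0)-\overline{F(0)}\zeta^2}{\zeta}
\]
is holomorphic near $\overline\DD$. On the unit circle its real part is
$1-\Re(F(\zeta)/\zeta)\ge0$. As $|P(\frac12)|\le C\varrho$,
inequality~\eqref{eq:harnack} yields $|P|\le C\varrho$ for $|\zeta|\le\frac12$.
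On this disc we conclude that $|F(\zeta)-\zeta|\le C\varrho$, then
$|f-M|\le C\varrho$, and finally $|f-\tilde f|\le C\varrho$. We divide
$f-\tilde f$ by $\prod_l(\zeta-\zeta_l)^p$ and use the maximum principle. Since
$|\zeta-\zeta_l|>\frac13$ for $|\zeta|=\frac12$, we get
\[
 |f(\tau)-\tilde f(\tau)|\le C\varrho\prod_{l=1}^j\bigl(3|\tau-\zeta_l|\bigr)^p .
\]

2. From $f(\tau)=\bar\tau$ we obtain $|b_v(f(\tau))|=|b_{\tilde\tau}(\tau)|$,
whereas $|b_v(\tilde f(\tau))|=(1-\varrho)|b_{\tilde\tau}(\tau)|$. Therefore
\[
 \varrho\,|\tau-\tilde\tau|\le2\varrho\,|b_{\tilde\tau}(\tau)|\le C|f(\tau)-\tilde f(\tau)| .
\]
Combining both bounds and dividing by $\varrho$ finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:step}}]
(i) Let $z'=\hat a+\ii\gamma$. For real $x$, both $|x-z|$ and $|x-z'|$ are at
least $\gamma$, and they differ by at most $\alpha\gamma$. So their ratio lies
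between $(1+\alpha)^{-1}$ and $1+\alpha$, and
\[
 |a^+-\hat a|=\frac{\bigl|\sum_iw_i(x_i-\hat a)|x_i-z|^{-2}\bigr|}{\sum_iw_i|x_i-z|^{-2}}
 \le(1+\alpha)^4\frac{\gamma\,\delta(\gamma)}{S_0(\hat a,\gamma)} .
\]
It remains to note that $S_0(\hat a,\gamma)\ge S_0(\hat a,\hat\gamma)=\frac12$.

(ii) For $y>0$ we have
$\sum_r\gamma_ry/(y^2+\gamma_r^2)\le\sum_r\min\{\gamma_r/y,y/\gamma_r\}\le4$ by
two geometric series. Now average over $y=|x_i-\hat a|$.
\end{proof}

\section{Appendix}\label{app:alg}

We turn to the algorithms of Section~\ref{sec:alg}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:loc}}]
We may assume that $\kappa$ is large. The pair $(a,\gamma)$ is always safe,
because an accepted round has
$|\hat z-a_B|\le(\frac34+\sigma)\gamma'$. In particular $\gamma\ge\hat\gamma$.
In every round, $\gamma_r\ge\kappa^{-B}\gamma_0$ for $r\le B$. By the acceptance
rule and the choice of $B'$,
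\begin{equation}\label{eq:halve}
 \text{the next round, if any, starts with a scale of at most }\tfrac12\min_{r<B}\gamma_r .
\end{equation}
So the algorithm stops, and then~\eqref{eq:cert} holds.

1. Call a round \emph{late} if $\gamma_0<\kappa^B\hat\gamma$.
By~\eqref{eq:halve} there are at most $B'$ late rounds. In any other round,
$\gamma_r\ge\hat\gamma$ for all $r\le B$. Consider such a round and put
\[
 \alpha_r\coloneqq|a_r-\hat a|/\gamma_r,\qquad
 \beta_r\coloneqq|a_{r+1}-a_r|/\gamma_r,
\]
so that $\alpha_0\le1$ and $\gamma_{r+1}=\kappa^{-1}(1+\beta_r)^4\gamma_r$. Call
a scale \emph{good} if $\delta(\gamma)\le\kappa^{-9/10}$, and \emph{bad}
otherwise. Suppose that $\gamma_r$ is good and $\alpha_r\le32\kappa^{1/10}$. By
Lemma~\ref{lem:step}(i),
\[
 |a_{r+1}-\hat a|\le2(1+\alpha_r)^4\delta(\gamma_r)\gamma_r\le\gamma_r .
\]
Hence $|\beta_r-\alpha_r|\le1$, so that $1+\beta_r$ and $1+\alpha_r$ differ by a
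factor of at most $2$. It follows that
\begin{equation}\label{eq:good}
 \alpha_{r+1}\le32\kappa\,\delta(\gamma_r)\le32\kappa^{1/10},\qquad
 \gamma_{r+1}\le16\kappa^{-1}(1+\alpha_r)^4\gamma_r\le\kappa^{-1/2}\gamma_r .
\end{equation}
By induction, \eqref{eq:good} holds until the first bad scale of the round is
met.

2. Consider the rounds which are not late and have a bad scale among
$\gamma_0,\dots,\gamma_{B-1}$. In each of them the first bad scale is at most
$\gamma_0$. By~\eqref{eq:halve}, these first bad scales decrease by a factor of
at least $2$ from one such round to the next. Lemma~\ref{lem:step}(ii) shows
that there are at most $4\kappa^{9/10}$ of these rounds. Any round costs
$O(B')=O(\log^2\kappa)$ queries. Together with the late rounds they therefore
cost $O(\kappa^{9/10}\log^2\kappa)$ queries.

3. Let $R$ be the number of remaining rounds. In each of them~\eqref{eq:good}
holds for all $r<B$. Thus $\gamma'\le\kappa^{-3/10}\gamma_{B-1}$ and
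$|\hat z-a_B|\le(\alpha_B+1)\gamma_B\le\gamma'/2$, so the round is accepted.
Using $\log(1+\alpha_r)\le\alpha_r$ and $4\le\log\kappa\le B$, we obtain
from~\eqref{eq:good}
\[
 \log\frac{\gamma_0}{\gamma'}\ge\Bigl(B-\frac15\Bigr)\log\kappa-B\log16-4\sum_{r<B}\alpha_r
 \ge B(\log\kappa-5)-128\kappa\sum_{r<B}\delta(\gamma_r).
\]
We add these inequalities over the $R$ rounds. The left-hand sides sum to at
most $\log(3D)$. By~\eqref{eq:halve} and~\eqref{eq:good},
Lemma~\ref{lem:step}(ii) applies to all scales on the right together. Hence
\[
 RB(\log\kappa-5)\le\kappa\log\kappa+\log3+512\kappa ,
\]
and $RB\le\kappa+O(\kappa/\log\kappa)$. These rounds cost
$RB+O(R)\le\kappa+O(\kappa/\log\kappa)$ queries.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ref}}]
There are at most $J+2\le\lambda_p+4$ queries. Let $\zeta_j=\varphi(z_j)$ and
$e_j=|\zeta_j-\tau|$. By~\eqref{eq:cert}, $|\tau|,|\zeta_j|\le4\sigma<\frac18$.
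If $z_j$ repeats an earlier $z_l$, then the function $\tilde f$ of the chosen
sample satisfies $f(\zeta_j)=\tilde f(\zeta_j)=\bar\zeta_j$, so that
$z_j=\hat z$. Otherwise Theorem~\ref{thm:compare} gives, for $j=1,\dots,J$,
\[
 3e_{j+1}\le\Pi_j\coloneqq3C_*\prod_{l=1}^j(3e_l)^p,\qquad\text{hence}\qquad
 \Pi_{j+1}\le\Pi_j^{\,p+1}.
\]
Since $e_1\le8\sigma$, we have $\Pi_1\le72C_*\sigma<1/\e$. Therefore
$3e_{J+1}\le\exp(-(p+1)^{J-1})\le\varepsilon$. Finally, \eqref{eq:inverse} yields
$|z_{J+1}-\hat z|/\hat\gamma\le2(\frac87)^2e_{J+1}\le\varepsilon$.
\end{proof}

\section{Appendix}\label{app:lower}

Next come the proofs for Section~\ref{sec:lower}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:move}}]
Let $W(z)=\prod_\alpha(z-u_\alpha)$, which has the same degree as $Q$. Then
\begin{equation}\label{eq:pf}
 \frac1{z-\zeta}-\sum_\alpha\frac{K_\alpha(\zeta)}{z-u_\alpha}
 =\frac{Q(z)}{W(z)}\,\frac{W(\zeta)}{Q(\zeta)\,(z-\zeta)},
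\end{equation}
since both sides vanish at $z=\infty$ and have the same simple poles and
residues. In case~(i), $\dot\Lambda(z)$ is $-\omega\dot y$ times~\eqref{eq:pf}
with $\zeta=y$. It thus vanishes to order at least $p+1$ at each $z_l$.

In case~(ii), multiply~\eqref{eq:pf} by $P(\zeta)/(2\pi\ii)$ and integrate over
$\Gamma$. This gives
\[
 F(z)\coloneqq-\sum_\alpha\frac{d_\alpha}{z-u_\alpha}
 =\frac1{2\pi\ii}\oint_\Gamma\frac{P(\zeta)}{\zeta-z}\,\mathrm d\zeta+\frac{Q(z)}{W(z)}G(z)
\]
with $G$ holomorphic off $\Gamma$. So $F$ has the jet of $P$ at the zeros of $Q$
inside $\Gamma$. Its jet vanishes at the other zeros, which include all
$\bar z_l$. The claim follows from $\dot\Lambda(z)=F(z)+\overline{F(\bar z)}$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:kernel}}]
An anchor $u'$ of level $l$ lies in $U_{l-1}$, and two anchors of this level are
at least $s_l/(2m)$ apart. The radius of $U_l$ is at most $s_l/(4m)$, so that
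\begin{equation}\label{eq:geom}
 \frac{s_l}{2m}\le|\zeta-u'|\le2s_l,\qquad
 |\zeta-z_l|\ge3s_l,\qquad|\zeta-\bar z_l|\ge3s_l\qquad\text{for }\zeta\in U_l .
\end{equation}
In particular the anchors are distinct. Let $u=u_\alpha$ have level $i$, let
$\zeta\in U_j$ and put $d=|u-\zeta|\in[s_i/(2m),2s_i]$. We sort the factors of
$|K_\alpha(\zeta)|$ by level. Level $l$ contributes $m$ factors
\[
 \frac{|u-z'|}{|\zeta-z'|}\le1+\frac d{3s_l},\qquad z'\in\{z_l,\bar z_l\},
\]
and one factor $|\zeta-u'|/|u-u'|$ for each of its anchors $u'\ne u$.

\textbf{Levels $l<i$.} Here $u\in U_l$, so $|\zeta-u'|/|u-u'|\le1+2md/s_l$
by~\eqref{eq:geom}. Level $l$ contributes at most $\exp(5m^2\eta^{i-l})$, and all
these levels together at most $\exp(10m^2\eta)\le2$.

\textbf{Level $l=i$.} The contribution is at most $2^m(4m)^{m-1}\le(8m)^m$.

\textbf{Levels $l>i$.} Now $t\coloneqq d/s_l\ge1/(2m\eta)\ge12$, while
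$|\zeta-u'|\le2s_l$ and $|u-u'|\ge d-2s_l$. Each such level contributes at most
$\bigl((1+\frac t3)\frac2{t-2}\bigr)^m\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We may assume that the method makes exactly $k+J-1$ queries
$z_1,\dots,z_{k+J-1}$, and we write $z_{k+J}\coloneqq z_{\rm out}$. Each query is
answered truthfully for the current positions, and every later motion preserves
this answer. Hence the method behaves in the same way on the final sample.

\textbf{1. Blocks.} The estimate for equal weights on $-1,0,1$ is $\ii/\sqrt3$.
By Lemma~\ref{lem:cont} there is an absolute $\theta\in(0,\frac1{24})$ such that
every sample with mass at least $\frac13-2\theta$ on each of these points has
its estimate in
\[
 \Delta\coloneqq\{z:|z-\ii/\sqrt3|<\tfrac1{20}\}\subset\{z:\tfrac12<\Im z<1\}.
\]
Such a sample is admissible, as no atom exceeds $\frac13+4\theta$. Assume that
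$\max_iw_i\le\theta/(m(k+J))$. By adding points one at a time, we form $mk$
\emph{coarse anchors} of weight at least $\theta/(mk)$, with $m$ for each level
$1,\dots,k$. In the same way we form \emph{fine anchors} $\nu=1,\dots,mJ$ of
weight at least $\theta2^{-\nu}$. Each block exceeds its target by less than
$\max_iw_i$, so together they weigh at most $3\theta$. The rest can be split
into three \emph{heavy} blocks of weight at least $\frac13-2\theta$. We set
\[
 \eta\coloneqq\frac{\theta}{80Am^2k}
\]
and place all blocks at $c_0=0$.

\textbf{2. The first $k$ queries.} When $z_j$ with $j\le k$ is announced, we
choose $c_j$ by~\eqref{eq:centers}. All blocks except the coarse anchors of
levels below $j$ are then at $c_{j-1}$. One after another, we move the anchors of
level $j$ to their nominal positions and the other blocks at $c_{j-1}$ to $c_j$.
Meanwhile the anchors of levels below $j$ follow Lemma~\ref{lem:move}(i) for
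$z_1,\dots,z_{j-1}$. Then we answer the query. In an additional step $j=k+1$ of
the same kind, with $s\coloneqq s_{k+1}$, we move the heavy blocks to
$c_k-s$, $c_k$, $c_k+s$ and the fine anchor $\nu$ to $c_k+2^{-\nu}s$.

In step $j$, the driving blocks have total weight at most one. They stay in
$U_{j-1}$ and each travels at most $5s_j$. As long as the compensating anchors
are in place, Lemma~\ref{lem:kernel} bounds the total displacement of an anchor
of level $i$ from its nominal position by
\[
 \frac{Amk}{\theta}\sum_{j>i}5s_j\le\frac{10Amk\eta}{\theta}s_i=\frac{s_i}{8m}.
\]
This is half of the tolerance. The differential equations are smooth while the
anchors are in place. So their solutions exist throughout, and the anchors stay
in place.

From now on the heavy blocks are at rest. We change coordinates affinely so that
$c_k=0$ and $s=1$. This affects neither the equality of answers nor relative
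errors. Then $s_k=1/\eta$, and the estimate always lies in $\Delta$. The fine
anchor $\nu$ is called in place if it is within $2^{-\nu-2}$ of $2^{-\nu}$. It
then lies in $(0,1)\subset U_k$, at distance at least $2^{-\nu-3}$ from every
fine anchor in place with a larger number.

\textbf{3. A motion that shifts the estimate.} Let $1\le j\le J$, suppose that
$z_1,\dots,z_{k+j-1}$ have been answered, and let $v$ be the current estimate.
There is a circle $\Gamma$ around $\ii/\sqrt3$ with radius in
$[\frac1{10},\frac15]$ whose distance to $z_{k+1},\dots,z_{k+j-1}$ is at least
$1/(20j)$, since each of these points excludes an interval of radii of length at
most $1/(10j)$. The same distance bound holds for $v$ and for the conjugate
points. The point $v$ lies inside $\Gamma$, and $z_1,\dots,z_k$ lie outside
by~\eqref{eq:geom}. Let
\[
 H(z)\coloneqq\prod_{l<j,\ z_{k+l}\text{ inside }\Gamma}(z-z_{k+l})^{p_*},\qquad
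 P(z)\coloneqq\begin{cases}\int_v^zH(\zeta)\,\mathrm d\zeta&\text{for ordinary queries},\\
 (z-v)H(z)&\text{for extended queries}.\end{cases}
\]
Then $|P|\le1$ on $\Gamma$. We apply Lemma~\ref{lem:move}(ii) to the fixed list
$z_1,\dots,z_{k+j-1},v$, using all coarse anchors and the fine anchors
$\nu\le mj$. At the earlier queries inside $\Gamma$, the derivatives
$P',\dots,P^{(p)}$ vanish, and for extended queries so does $P$. Hence the
motion preserves all answers, and
\begin{equation}\label{eq:drift}
 \dot\Lambda'(v)=P'(v)=H(v).
\end{equation}

\textbf{4. Duration of this motion.} We bound $K_\alpha(\zeta)$ for
$\zeta\in\Gamma$ while all anchors are in place. Put $d=|u_\alpha-\zeta|$ and
note that $|\zeta|\le1$. Apart from those of levels $1,\dots,k$, the polynomial
$Q$ has $mj$ zeros, and each contributes a factor of at most $1+20jd$.

If $u_\alpha$ is fine, then $d\le2=2s_{k+1}$. The levels $1,\dots,k$ contribute
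at most $2$, by the first case in the proof of Lemma~\ref{lem:kernel} with
$i=k+1$. Every other fine anchor in use contributes at most $2^{mj+4}$.

If $u_\alpha$ is coarse, then the levels $1,\dots,k$ contribute at most $A$, and
$d\ge s_k/(2m)\ge12$. We pair each remaining zero with one fine anchor. A pair
contributes at most $(1+20jd)\frac2{d-2}\le49j$.

The reciprocal weights are at most $2^{mj}/\theta$ for the fine anchors in use
and at most $mk/\theta\le s_k$ for the coarse ones. So there is $C_1=C_1(p)$ such
that their speeds are at most $\e^{C_1j^2}$ and $\e^{C_1j^2}s_k$, respectively.
Choose $C_2=C_2(p)>0$ such that
\[
 t_j\coloneqq\e^{-C_2j^2}\quad\text{satisfies}\quad
 t_j\e^{C_1j^2}\le2^{-mj-4}\quad\text{for all }j\ge1 .
\]
Suppose that the $j$th motion runs for a time of at most $t_j$, for each $j$.
The fine anchor $\nu$ moves only when $mj\ge\nu$, in total by at most
$2^{-\nu-3}$. A coarse anchor moves in total by at most
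$2^{-m-3}s_k<s_k/(8m)$, in addition to its displacement in part~2. Thus all
anchors stay in place, and the $j$th motion exists on $[0,t_j]$.

\textbf{5. The remaining queries.} Define
\[
 r_j\coloneqq\frac{t_j}6\prod_{l<j}\Bigl(\frac{r_l}4\Bigr)^{p_*},\qquad
 \text{so that}\quad r_j\le1,\quad r_{j+1}\le r_j/24 .
\]
We show by induction that, when $z_{k+j}$ is announced, the estimate can be moved
by at most $r_j$ to a point at distance at least $r_j/2$ from $z_{k+j}$. By the
earlier steps,
\[
 |v-z_{k+l}|\ge\frac{r_l}2-\sum_{i>l}r_i\ge\frac{r_l}4\quad(l<j),\qquad
 \text{hence}\qquad t_j|H(v)|\ge6r_j .
\]
Let $\Lambda_t$ and $\hat z_t$ belong to time $t$ of the motion in part~3. The
function $\Lambda_t'(z)-1/(z-\bar z)$ is $6$-Lipschitz on $\Delta$, because
$\Im z>\frac12$ there. By~\eqref{eq:ML} and~\eqref{eq:drift}, it vanishes at
$\hat z_t$ and equals $tH(v)$ at $v$. Therefore $|\hat z_{t_j}-v|\ge r_j$. By
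Lemma~\ref{lem:cont} there is $t\le t_j$ with $|\hat z_t-v|=r_j$. One of $v$ and
$\hat z_t$ has distance at least $r_j/2$ from $z_{k+j}$. We keep the
corresponding positions and, if $j<J$, answer the query.

\textbf{6. Conclusion.} After step $J$ we have
$|z_{\rm out}-\hat z|\ge r_J/2>\hat\gamma\,r_J/2$. The numbers
$y_j\coloneqq\log(4/r_j)$ satisfy
$y_j=\log24+C_2j^2+p_*\sum_{l<j}y_l$, and thus
\[
 y_{j+1}=(p_*+1)y_j+C_2(2j+1).
\]
Since $\sum_j(2j+1)2^{-j}$ converges, $y_J\le C(p_*+1)^J$, which gives the error
bound. In the original coordinates, all points lie in
$U_0\cap\R\subset[-1,1]$, and $\hat\gamma\ge s_{k+1}/2=\eta^k/16\ge(Ck)^{-k}$
for large $C=C(p)$.
\end{proof}

\section{Appendix}\label{app:main}

It remains to deduce the results of Section~\ref{sec:model}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Additive constants can be absorbed in $\kappa/\log\kappa\ge\e$. So (i) follows
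from Theorems~\ref{thm:loc} and~\ref{thm:ref}. For (ii), let $C$ be as in
Theorem~\ref{thm:lower}, and let $k_0,J_0$ be the largest integers with
\[
 (Ck_0)^{k_0}\le D,\qquad C(p_*+1)^{J_0}\le\log(1/\varepsilon).
\]
If $C_p$ is large, then $1\le k_0\le\kappa$ and $1\le J_0\le\lambda_p$, and the
weights satisfy the assumption of Theorem~\ref{thm:lower}. Hence at least
$k_0+J_0$ queries are needed. By maximality,
$J_0\ge\lambda_{p_*}-\log_2C-1$ and
$(k_0+1)\log(2C\kappa)>\kappa\log\kappa$. The latter implies
$k_0+1>\kappa-\kappa\log(2C)/\log\kappa$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:n}}]
For two samples of size $n$, the difference of the functions $\Lambda'$ is a
real rational function whose numerator has degree less than $2n$. If it vanishes
at $n$ distinct points of $\HH$, it also vanishes at their conjugates, and hence
identically. So $n$ queries determine the estimate. With
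Theorem~\ref{thm:main}(i) this gives the upper bound.

For the lower bound take $C,k_0,J_0$ from the previous proof. The estimates
there, together with $k_0+J_0\ge2$, show that $k_0+J_0$ is at least a positive
multiple of $\kappa+\lambda_p$. For $n<2C$ there is nothing to prove. Otherwise
we apply Theorem~\ref{thm:lower} with $1\le k\le k_0$ and $1\le J\le J_0$ such
that $k+J=\min\{k_0+J_0,\lfloor n/C\rfloor\}$.
\end{proof}

\end{document}
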